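# Sharp dimension-free sampling of control-affine continuous-discrete systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control-affine system with Lipschitz jumps at fixed times is considered. The control takes values in a compact convex set $\Omega$, the state lies in a Hilbert space, and the vector fields and their derivatives up to order $k-1$ are bounded and Lipschitz, $k\ge2$. A measurable control is to be replaced by an $\Omega$-valued step function on a given partition of mesh $h$ that contains the jump times. We show that the states at the jump times and the final time can be reproduced with error $O(h^{4k/(2k+1)})$, uniformly in the dimension of the state space. This order is best possible whenever $\dim\Omega\ge2$. It is attained in mean square by a random step control chosen without knowledge of the system. One deterministic step control gives the order $2-1/k$ for all systems at once. For $\dim\Omega\ge2$ this is best possible if the whole trajectory is also to be followed to first order. If $\Omega$ is a segment and the cells are equal, an explicit rule that looks one cell ahead gives the order 2 for all systems.

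## 1 Introduction

A continuous-discrete control system has an ordinary control $u(t)$, which acts at all times, and discrete controls $z_j$, which determine jumps of the state. Necessary conditions for optimality in such systems were derived by Holmåker [10]. We consider the control-affine case

$$
\begin{aligned}
\dot x&=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad t\ne\tau_j,\\
\Delta x|_{\tau_j}&=J_j(x(\tau_j),z_j),\qquad j=1,\dots,r,
\end{aligned}\tag{1.1}
$$

where $0=\tau_0<\dots<\tau_{r+1}=T$ are fixed, $x$ is continuous from the left, and $u(t)$ belongs to a compact convex set $\Omega$. The cost and the constraints in [10] depend on the values $x(\tau_j)$ and on the jumps.

In practice the ordinary control is also made discrete: it is held constant on the cells of a partition of mesh $h$. Replacing $u$ by its cell averages changes the values $x(\tau_j)$ by $O(h)$. This rule needs no knowledge of the system, and its error does not grow with the number of state variables. These properties matter when the model is large or uncertain, or when one control has to steer many initial states. We ask how much accuracy can be gained without giving them up.

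Suppose that the $f_i$ and their derivatives up to order $k-1$ are bounded and Lipschitz, $k\ge2$, that the jumps are Lipschitz, and that the partition contains the $\tau_j$. No commutativity of the fields and no regularity of $u$ is assumed. We prove the following about the error at the times $\tau_j$, with constants independent of the state dimension.

1. There is a random $\Omega$-valued step control, independent of the system, whose root mean square error is $O(h^{4k/(2k+1)})$ for every system. If $\dim\Omega\ge2$, no better dimension-free order is possible, even if the step control is chosen with full knowledge of the system.
2. There is one step control whose error is $O(h^{2-1/k})$ for all systems and initial states, and which follows all their trajectories within $O(h)$. If $\dim\Omega\ge2$, this order is best possible for controls with the latter property.
3. If $\dim\Omega=1$ and the cells are equal, the order 2 is obtained for all systems by a recursion that looks one cell ahead.

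In Section 2 the error is expressed as a weighted area between the integrals of the two controls. In Section 3 we show that finitely many such areas can be made $O(h^2)$, while all the others are $O(h^2)$ in the mean. The main step is a change of time that recovers the area lost by averaging. The upper bounds follow in Section 4. The lower bounds are proved in Section 5. There we also show that, for $\dim\Omega\ge2$, second order fails for one polynomial system in $\mathbb R^6$ if the same step control must serve a segment of initial states.

The closest earlier work concerns the reachable set of a given finite-dimensional system. Veliov obtained second order for strongly convex and for linear differential inclusions [13], [14], and for nonlinear systems under structural conditions [15]. Pietrus and Veliov [11] obtained the order $3/2$ for single-input bilinear systems; see also [16]. The idea of preventing local errors from accumulating over many cells comes from these papers. The higher order schemes in [8] and [17] are not restricted to step controls with values in $\Omega$. Convergence of sampled optimal control problems is studied in [3].

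Several classical ideas are used below: Goh's transformation [7], second variations under changes of time [1], splitting of the time interval as in the lemma of Halkin [9] on which [10] relies, and the gain of half an order by randomization, known from quadrature [2]. The lower bounds use Busemann's isoperimetric curve [4]. The single-input recursion is a form of error feedback, as in sigma-delta modulation [5].

## 2 A formula for the sampling error

Put $d=m+1$ and identify $u\in\Omega$ with $(1,u)\in\mathbb R^d$. The standard basis of $\mathbb R^d$ is $e_0,\dots,e_m$. For $\alpha\in\mathbb R^d$ let $f_\alpha=\sum_{i=0}^m\alpha_if_i$, so that the differential equation reads $\dot x=f_{u(t)}(x)$. We write $[f,g]=Dg\,f-Df\,g$.

**Assumption 1.** An integer $k\ge2$ and a number $K$ are given.

(i) The state space is a real Hilbert space $\mathcal H$, of finite or infinite dimension. The maps $f_i,Df_i,\dots,D^{k-1}f_i$ exist on $\mathcal H$, are bounded by $K$, and are Lipschitz with constant $K$.

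(ii) For the chosen parameters $z_j$, the maps $J_j(\cdot,z_j)$ are Lipschitz with constant $K$.

Such data, together with an initial state, form a *system of class $(k,K)$*. Time-dependent fields of the same regularity are included by adjoining $t$ to the state.

A *control* is a measurable function with values in $\Omega$. We fix a partition of $[0,T]$ that contains the $\tau_j$ and has cells of length at most $h\le1$. A *step control* is a control that is constant on each cell. Let a control $u$ be given, with trajectory $x_u$. For another control $v$, used with the same initial state and the same $z_j$, put

$$
E(v)=\max_j|x_v(\tau_j)-x_u(\tau_j)|,\qquad E_\infty(v)=\sup_t|x_v(t)-x_u(t)|.
$$

Unless otherwise stated, the positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $\Omega,T,r,k,K$.

On $(\tau_{j-1},\tau_j]$ let the operator $\Psi(t)$ solve $\dot\Psi=-\Psi Df_{u}(x_u)$, $\Psi(\tau_j)=\mathrm{Id}$. Define a skew bilinear map with values in $\mathcal H$ by

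$$
B(t)(\alpha,\beta)=\Psi(t)[f_\alpha,f_\beta](x_u(t)).
$$

Note that $B$ does not depend on $v$.

**Lemma 1.** *Suppose that $w(t)=\int_0^t(v-u)\,ds$ vanishes at all $\tau_j$ and that $|w|\le\delta$. Then $E_\infty(v)\le C\delta$ and*

$$
E(v)\le C\sum_{j=1}^{r+1}\Big|\int_{\tau_{j-1}}^{\tau_j}B\Big(w,\frac{u+v}2\Big)dt\Big|+C\delta^2.\tag{2.1}
$$

*Proof.* On $(\tau_{j-1},\tau_j]$ let $\tilde x$ be the solution with control $v$ that starts from the same point as $x_u$ on this interval. Put $\zeta=\tilde x-x_u-f_w(x_u)$. Evaluating at $x_u$ when no argument is shown, we have

$$
\dot\zeta=f_v(\tilde x)-f_v-Df_w\,f_u.
$$

Thus $|\dot\zeta|\le C(|\zeta|+\delta)$. By Gronwall's inequality, $\zeta$, $\dot\zeta$ and $\tilde x-x_u$ are $O(\delta)$. Since $Df_i$ is Lipschitz and $v=u+\dot w$,

$$
\begin{aligned}
\dot\zeta&=Df_v(\zeta+f_w)-Df_wf_u+O(\delta^2)\\
&=Df_u\,\zeta+[f_w,f_{u+\dot w/2}]+Df_{\dot w}\,\zeta+\frac12\sum_{i,l}\frac{d(w_iw_l)}{dt}Df_i\,f_l+O(\delta^2).
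\end{aligned}
$$

Multiply by $\Psi$ and integrate. The function $\Psi Df_i\,\zeta$ has Lipschitz constant $O(\delta)$, and $\Psi Df_i\,f_l$ has Lipschitz constant $O(1)$. Integration by parts therefore shows that the third and fourth terms contribute $O(\delta^2)$. As $w(\tau_j)=0$,

$$
\tilde x(\tau_j)-x_u(\tau_j)=\zeta(\tau_j)=\int_{\tau_{j-1}}^{\tau_j}B\Big(w,\frac{u+v}2\Big)dt+O(\delta^2).
$$

The flows and the jumps are Lipschitz, so $|x_v-\tilde x|\le C|x_v(\tau_{j-1})-x_u(\tau_{j-1})|$ on the interval. Induction on $j$ gives both estimates. ∎

On an interval starting at $a$, define the iterated integrals of $u$ by

$$
U_\emptyset=1,\qquad U_{\sigma i}(t)=\int_a^tU_\sigma(s)u_i(s)\,ds,
$$

where $\sigma$ is a word in the letters $0,\dots,m$. These functions do not depend on the system.

**Lemma 2.** *On each $(\tau_{j-1},\tau_j]$, $B$ is bounded by $C$ and Lipschitz with constant $C$. On a subinterval of length at most $2\ell$, $\ell\le1$,*

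$$
B(t)=\sum_{|\sigma|\le k-2}U_\sigma(t)B_\sigma+O(\ell^{k-1}),\tag{2.2}
$$

*where the $B_\sigma$ are constant skew bilinear maps of norm at most $C$.*

*Proof.* An iterated bracket $g$ of at most $k$ of the fields is bounded and Lipschitz. Hence so is $t\mapsto\Psi g(x_u)$. If $g$ has fewer than $k$ factors, then

$$
\frac d{dt}\Psi g(x_u)=\sum_iu_i\,\Psi[f_i,g](x_u).
$$

Start with the brackets of two fields and apply the integrated form of this identity $k-2$ times. In the resulting $(k-2)$-fold integrals, replace each $\Psi g(x_u)$ by its value at $a$ (taken from the right). The error is $O(\ell^{k-2}\cdot\ell)$. ∎

## 3 A sampling result for weighted areas

In this section $I=[a,b]$ is a union of cells, and no system is involved. For a skew $d\times d$ matrix $P$ we write $P(\alpha,\beta)=\alpha^TP\beta$. This is a linear function of $\alpha\wedge\beta=\alpha\beta^T-\beta\alpha^T$. Let $\mathcal L$ be the set of skew matrix functions on $I$ whose operator norm and Lipschitz constant are at most 1. For $P\in\mathcal L$ and controls $u,v$ put

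$$
A(u,v;P)=\int_IP(t)\Big(w,\frac{u+v}2\Big)dt,\qquad w(t)=\int_a^t(v-u)\,ds.
$$

For the given $u$, let $\mathcal V(L)$ be the set of step controls on $I$ with $w(b)=0$ and $|w|\le Lh$.

We will often use the following consequence of integration by parts. If a skew matrix function has a primitive bounded by $\eta$ on a subinterval, then its integral against $P\in\mathcal L$ over that subinterval is $O(\eta)$. For example, let $v'$ be a third control and $w'=\int_a^t(v'-v)\,ds$. If $|w|,|w'|\le\delta$, then

$$
A(u,v';P)-A(u,v;P)-A(v,v';P)=\frac12\int_I\big(P(w,\dot w')+P(\dot w,w')\big)dt=O(\delta^2).\tag{3.1}
$$

Stromquist and Woodall [12] proved that, for $n$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ intervals has measure $\alpha$ in each of them. Applying this to positive and negative parts gives the next lemma.

**Lemma 3.** *If $\varphi\in L^1(I;\mathbb R^n)$ and $\alpha\in[0,1]$, there is a union $F$ of at most $2n$ intervals such that $\int_F\varphi=\alpha\int_I\varphi$.*

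### 3.1 One weight

**Lemma 4.** *There is $L_0=L_0(\Omega,T)$ such that for every $P\in\mathcal L$ some $v\in\mathcal V(L_0)$ satisfies $A(u,v;P)\ge-L_0h^2$.*

*Proof.* Put

$$
W=\iint_{s,t\in I,\ 0<t-s\le2h}|P(s)(u(s),u(t))|\,ds\,dt.
$$

We construct a change of time that gains at least $\frac98W$, and show that subsequent averaging loses at most $\frac98W$. Both statements hold up to $O(h^2)$.

*Step 1.* We find a measurable $\theta$ with $|\theta|\le\frac12$ such that $y(t)=\int_a^t\theta u\,ds$ satisfies

$$
y(b)=0,\qquad|y|\le Ch,\qquad\int_IP\big(y,u+\tfrac12\dot y\big)dt\ge\tfrac98W-Ch^2.\tag{3.2}
$$

Cut $I$ either at the points of $a+4h\mathbb Z$ or at those of $a+2h+4h\mathbb Z$. Call the pieces $G_1,G_2,\dots$, let $P_j$ be the value of $P$ at the left end of $G_j$, and put

$$
\Delta_j=\iint_{G_j\times G_j}|P_j(u(s),u(t))|\,ds\,dt.
$$

An open interval of length at most $2h$ is left uncut by at least one of the two choices. Hence one of them gives $\sum_j\Delta_j\ge W-Ch^2$, and we fix it.

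Let $\kappa=4h\max_{\alpha\in\Omega}|\alpha|$, $\Lambda=19d$ and $\lambda=1/(\Lambda\kappa^2)$. For $t\in G_j$ define

$$
q(t)=\int_{G_j}\operatorname{sgn}\big(P_j(u(s),u(t))\big)\,u(s)\,ds,\qquad S_j=\int_{G_j}u(t)q(t)^T\,dt.
$$

Then $|q|\le\kappa$, the matrix $S_j$ is skew, and $\operatorname{tr}(P_jS_j)=\Delta_j$. The matrix $R_j=\exp(\lambda S_j)$ is orthogonal. Taylor's formula with integral remainder gives

$$
R_j-\mathrm{Id}=\lambda S_jR_j'=\lambda S_j+\lambda^2S_jR_j''S_j,\qquad\|R_j'\|\le1,\quad\|R_j''\|\le\tfrac12.
$$

Since also $S_j=-\int_{G_j} q(s)u(s)^Tds$,

$$
\operatorname{tr}(P_jS_jR_j''S_j)=-\iint_{G_j\times G_j}P_j(u(s),u(t))\,q(t)^TR_j''q(s)\,ds\,dt.
$$

The modulus of this is at most $\kappa^2\Delta_j/2$. Therefore $\operatorname{tr}\big(P_j(R_j-\mathrm{Id})\big)\ge\lambda\Delta_j/2$.

Put $\omega_0^i=\frac12\Lambda\kappa e_i$ and $\omega_j^i=R_j\omega_{j-1}^i$. For each $j$ these $d$ vectors are orthogonal and have length $\Lambda\kappa/2$, so

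$$
\sum_iP_j(\omega_{j-1}^i,\omega_j^i-\omega_{j-1}^i)=\frac{\Lambda^2\kappa^2}4\operatorname{tr}\big(P_j(R_j-\mathrm{Id})\big)\ge\frac\Lambda8\Delta_j.
$$

Thus for one value of $i$, which we now omit,

$$
\sum_jP_j(\omega_{j-1},\omega_j-\omega_{j-1})\ge\frac{19}8\sum_j\Delta_j.
$$

On $G_j$ let $\theta_0(t)=\lambda q(t)^TR_j'\omega_{j-1}$. Then $|\theta_0|\le\frac12$ and $\int_{G_j}\theta_0u\,dt=\omega_j-\omega_{j-1}$. The curve $\omega(t)=\omega_0+\int_a^t\theta_0u\,ds$ passes through the points $\omega_j$, so it is $O(h)$. Moreover,

$$
\int_{G_j}P_j(\omega-\omega_{j-1},\dot\omega)\,dt=\iint_{s<t,\ s,t\in G_j}\theta_0(s)\theta_0(t)P_j(u(s),u(t))\,ds\,dt\ge-\frac{\Delta_j}8.
$$

Summing, and using $\|P-P_j\|\le4h$ on $G_j$, we obtain

$$
\int_IP(\omega,\dot\omega)\,dt\ge\tfrac94W-Ch^2.
$$

Lemma 3 with $\alpha=\frac12$ gives a function $\chi$ with values $\pm1$ and at most $4d$ changes of sign such that $\int_I\chi\dot\omega\,dt=0$. Take $\theta=\chi\theta_0$. Then $y(b)=0$. On each interval where $\chi$ is constant, $y=\chi\omega+\text{const}$ with a constant that is $O(h)$. Hence

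$$
\int_IP(y,\dot y)\,dt=\int_IP(\omega,\dot\omega)\,dt+O(h^2).
$$

Replacing $\theta$ by $-\theta$ leaves this integral unchanged, so we can also arrange that $\int_IP(y,u)\,dt\ge0$. This proves (3.2).

*Step 2.* The zeroth component of $y$ is $y_0(s)=\int_a^s\theta$. Thus $\tau(s)=s+y_0(s)$ maps $I$ onto itself, with $\frac12\le\dot\tau\le\frac32$. Define a control $\tilde u$ by $\tilde u(\tau(s))=u(s)$. Let $X(t)=\int_a^tu$ and $z(s)=X(\tau(s))-X(s)=O(h)$. Then

$$
\int_a^{\tau(s)}(\tilde u-u)\,dt=y(s)-z(s),
$$

which is $O(h)$ and vanishes at $b$. Substituting $t=\tau(s)$, and replacing $P(\tau(s))$ by $P(s)$, we get

$$
A(u,\tilde u;P)=\int_IP\big(y-z,\,u+\tfrac12\dot y+\tfrac12\dot z\big)ds+O(h^2).
$$

The function $\Gamma(s)=\int_s^{\tau(s)}(X(t)-X(s))\wedge u(t)\,dt$ is $O(h^2)$, and $\dot\Gamma=z\wedge(2u+\dot z)$. It follows that

$$
(y-z)\wedge\big(u+\tfrac12\dot y+\tfrac12\dot z\big)=y\wedge\big(u+\tfrac12\dot y\big)+\tfrac12\frac d{ds}(y\wedge z-\Gamma).
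$$

The last term has a primitive that is $O(h^2)$. So (3.2) gives

$$
A(u,\tilde u;P)\ge\tfrac98W-Ch^2.\tag{3.3}
$$

*Step 3.* Let $v$ consist of the cell averages of $\tilde u$. It is a step control because $\Omega$ is closed and convex, and $v\in\mathcal V(C)$. On a cell, let $V$ and $\tilde X$ be the primitives of $v$ and $\tilde u$ that vanish at its left end. They agree at its right end, and $V\wedge v=0$. Therefore, with integration over the cell,

$$
\int(V-\tilde X)\wedge\frac{\tilde u+v}2\,dt=-\frac12\iint_{t<t'}\tilde u(t)\wedge\tilde u(t')\,dt\,dt'.
$$

Freeze $P$ on each cell and substitute $t=\tau(s)$, $t'=\tau(s')$. The Jacobian is at most $\frac94$, we have $0<s'-s\le2h$, and the frozen value differs from $P(s)$ by $O(h)$. The domains of integration are disjoint and have total area $O(h)$. Thus

$$
|A(\tilde u,v;P)|\le\tfrac98W+Ch^2.
$$

Together with (3.1) and (3.3) this proves the lemma. ∎

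### 3.2 Several weights

Let $P_1,\dots,P_n\in\mathcal L$, and write $\mathbf A(v)=(A(u,v;P_i))_{i=1}^n$.

**Lemma 5.** *If $v_1,v_2\in\mathcal V(L)$ and $\alpha\in[0,1]$, there is $v\in\mathcal V(L')$ such that*

$$
|\mathbf A(v)-\alpha\mathbf A(v_1)-(1-\alpha)\mathbf A(v_2)|\le L'h^2,
$$

*where $L'$ depends only on $L,n,\Omega,T$.*

*Proof.* Constants may here depend on $L$ and $n$. Put $\phi_i(t)=\int_t^bP_i(s)u(s)\,ds$. For every control $v$,

$$
A(u,v;P_i)=\int_I\big(\dot w^T\phi_i+\tfrac12P_i(w,\dot w)\big)dt.\tag{3.4}
$$

Let $w_1,w_2$ correspond to $v_1,v_2$. Apply Lemma 3 to $\dot w_1$, $\dot w_2$ and the $2n$ integrands in (3.4) that belong to $v_1$ and $v_2$. Let $v'=v_1$ on $F$ and $v'=v_2$ elsewhere.

The function $w'=\int_a^t(v'-u)\,ds$ satisfies $w'(b)=\alpha w_1(b)+(1-\alpha)w_2(b)=0$. On each of the boundedly many intervals where $v'=v_l$, we have $w'=w_l+\xi$ with a constant $\xi=O(h)$. There the integrand in (3.4) for $v'$ differs from that for $v_l$ by $\frac12P_i(\xi,\dot w_l)$, whose integral is $O(h^2)$. So $v'$ satisfies the required estimate.

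Finally, average $v'$ on the boundedly many cells where it is not constant, and call the result $v$. Then $A(v',v;P_i)=O(h^2)$, and (3.1) completes the proof. ∎

**Theorem 1.** *For every $n$ there is $L=L(n,\Omega,T)$ with the following property. Given a control $u$ and $P_1,\dots,P_n\in\mathcal L$, there is a random step control $v$ with finitely many realizations, all in $\mathcal V(L)$, such that*

$$
|A(u,v;P_i)|\le Lh^2\quad\text{for all $i$ and every realization},\tag{3.5}
$$

$$
|\mathbb E\,A(u,v;P)|\le Lh^2\quad\text{for all }P\in\mathcal L.\tag{3.6}
$$

*Proof.* If $\sum|p_i|\le1$, then $-\sum p_iP_i\in\mathcal L$. By Lemma 4, some $v\in\mathcal V(L_0)$ has $p\cdot\mathbf A(v)\le L_0h^2$. By the separation theorem, the convex hull of the compact set $\mathbf A(\mathcal V(L_0))$ meets the cube $[-L_0h^2,L_0h^2]^n$. A point of the intersection is a convex combination of $n+1$ points of that set. Applying Lemma 5 $n$ times, we find $v\in\mathcal V(L_n)$ with $|A(u,v;P_i)|\le L_nh^2$ for all $i$, where $L_n$ depends only on $n,\Omega,T$.

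Let $\mathcal W$ be the set of $v\in\mathcal V(L_{n+1})$ that satisfy (3.5) with constant $L_{n+1}$. Apply what was just proved to $P_1,\dots,P_n,P$. It shows that

$$
\inf_{v\in\mathcal W}A(u,v;P)\le L_{n+1}h^2\qquad\text{for every }P\in\mathcal L.
$$

We now use the minimax theorem [6] in the following form. If a real function on a product of two convex sets is affine in each variable and continuous in the first, and the first set is compact, then the maximum over the first set commutes with the infimum over the second.

Take as first set $\mathcal L$, which is compact in the uniform norm. Take as second set the finitely supported probability measures on $\mathcal W$, and as function $\mathbb E\,A(u,v;P)$. We obtain a measure with $\mathbb E\,A(u,v;P)\le2L_{n+1}h^2$ for all $P\in\mathcal L$. Since $\mathcal L=-\mathcal L$, the theorem holds with $L=2L_{n+1}$. ∎

## 4 Sampling of continuous-discrete systems

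### 4.1 Any number of inputs

Let $h\le\ell\le1$. Group the cells into at most $C/\ell$ consecutive blocks $I$, each of length at most $2\ell$ and with no $\tau_j$ in its interior. On each block apply Theorem 1 to the weights

$$
c\,U_\sigma(t)\,e_i\wedge e_l,\qquad|\sigma|\le k-2,\quad0\le i<l\le m,
$$

where $c=c(\Omega,k)$ is chosen so that they belong to $\mathcal L$. Their number depends only on $m$ and $k$. Make the random choices on different blocks independent.

This defines a random step control $v$ on $[0,T]$ without reference to any system. The function $w$ is $O(h)$ and vanishes at the ends of all blocks.

Now take any system of class $(k,K)$ and put

$$
Z_I=\int_IB\Big(w,\frac{u+v}2\Big)dt\in\mathcal H.
$$

These random vectors are independent. From (2.2) and (3.5),

$$
|Z_I|\le C(h^2+h\ell^k).\tag{4.1}
$$

For every unit vector $p\in\mathcal H$, Lemma 2 shows that $\langle p,B\rangle/C\in\mathcal L$. Hence (3.6) gives $|\mathbb EZ_I|\le Ch^2$. For the sum over the blocks in $[\tau_{j-1},\tau_j]$, independence yields

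$$
\mathbb E\Big|\sum_IZ_I\Big|^2\le\Big|\sum_I\mathbb EZ_I\Big|^2+\sum_I\mathbb E|Z_I|^2\le C\big(h^4\ell^{-2}+h^2\ell^{2k-1}\big).\tag{4.2}
$$

Inserting (4.1) and (4.2) in Lemma 1, we find that every realization satisfies

$$
E_\infty(v)\le Ch,\qquad E(v)\le C(h^2/\ell+h\ell^{k-1}),
$$

and that

$$
\big(\mathbb E\,E(v)^2\big)^{1/2}\le C(h^2/\ell+h\ell^{k-1/2}).
$$

The choices $\ell=h^{2/(2k+1)}$ and $\ell=h^{1/k}$ give the two parts of the main theorem.

**Theorem 2.** *Let $\Omega$ be compact and convex, let $k\ge2$, and let $u$ be a control. Let a partition of mesh at most $h\le1$ containing the $\tau_j$ be given.*

*(i) There is a random step control $v$, with finitely many realizations, such that for every $K$ and every system of class $(k,K)$*

$$
\big(\mathbb E\,E(v)^2\big)^{1/2}\le Ch^{4k/(2k+1)},
$$

*and $E_\infty(v)\le Ch$ for every realization.*

*(ii) There is a step control $v$ such that for every $K$ and every system of class $(k,K)$*

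$$
E(v)\le Ch^{2-1/k},\qquad E_\infty(v)\le Ch.
$$

*The constant $C$ depends only on $\Omega,T,r,k,K$.*

*Remark 1.* For a given system, some realization in (i) has an error no larger than the root mean square. Thus the Hausdorff distance between the sets reachable at time $T$ with measurable controls and with step controls is at most $Ch^{4k/(2k+1)}$, in any dimension. More generally, let a measurable family of systems of class $(k,K)$ be indexed by a probability space. By Fubini's theorem, one realization satisfies the same bound in $L^2$ over the family.

*Remark 2.* Consider the optimal control problem of [10, Section 5.1] for the system (1.1), with Lipschitz cost and constraint functions. When $u$ is replaced by $v$, each of these functions changes by at most a constant times $E(v)$. By (ii), a single step control reproduces the cost and the constraints to within $O(h^{2-1/k})$ for all models of class $(k,K)$ and all initial states. Exact feasibility is not asserted.

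*Remark 3.* For one given system in $\mathbb R^n$, Theorem 1 can be applied on $[\tau_{j-1},\tau_j]$ to the $n$ components of $B$. This gives $E(v)\le C(n)h^2$. In Section 5 we will see that $C(n)$ must grow at least linearly when $\dim\Omega\ge2$.

### 4.2 One input

If $\Omega$ is a segment, an affine change of the control reduces the problem to a scalar $u\in[0,1]$. We treat one interval $[\tau_{j-1},\tau_j]$, divided into $N$ cells $[t_{i-1},t_i]$ of length $h$. Define

$$
\bar u_i=\frac1h\int_{t_{i-1}}^{t_i}u\,dt,\qquad\eta_i=\frac1{h^2}\int_{t_{i-1}}^{t_i}\Big(t-\frac{t_{i-1}+t_i}2\Big)u\,dt,
$$

and, for $i<N$,

$$
p_i=\min(1-\bar u_i,\bar u_{i+1}),\qquad q_i=\min(\bar u_i,1-\bar u_{i+1}).
$$

Set $a_0=\delta_0=\delta_N=0$. For $1\le i<N$, let $\delta_i$ be the point of $[-q_i/2,p_i/2]$ nearest to $-(a_{i-1}+\eta_i)$. For $1\le i\le N$ put

$$
a_i=a_{i-1}+\eta_i+\delta_i,\qquad v=\bar u_i+\delta_i-\delta_{i-1}\quad\text{on the $i$th cell}.\tag{4.3}
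$$

The value on the $i$th cell uses $u$ only up to the end of the next cell.

**Theorem 3.** *For $\Omega=[0,1]$ and cells of equal length $h$, the rule (4.3) defines a step control. For every system of class $(2,K)$ it satisfies $E(v)\le Ch^2$ and $E_\infty(v)\le Ch$.*

*Proof.* We have $p_i,q_{i-1}\le1-\bar u_i$ and $q_i,p_{i-1}\le\bar u_i$. Hence $0\le v\le1$.

Put $\mu_i=\min(\bar u_i,1-\bar u_i)$ and $\varphi_i=\mu_i+\bar u_i\in[0,1]$. Since $\eta_i$ is unchanged when $u$ is replaced by $u-1$, we have $|\eta_i|\le\mu_i/2$. Further,

$$
\begin{aligned}
2p_i&=1-|1-\bar u_i-\bar u_{i+1}|+\bar u_{i+1}-\bar u_i\\
&\ge\mu_i+\mu_{i+1}+\bar u_{i+1}-\bar u_i=2\mu_i+\varphi_{i+1}-\varphi_i.
\end{aligned}
$$

If $i<N$ and $a_i<0$, then $\delta_i=p_i/2$, and so $a_i-a_{i-1}\ge(\varphi_{i+1}-\varphi_i)/4$. Summing from the last index at which $a$ was nonnegative gives $a_i\ge-\frac14$. The symmetry $u\mapsto1-u$ gives $a_i\le\frac14$ for $i<N$. Then also $|a_N|\le\frac12$.

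The scalar function $w=\int_{t_0}^t(v-u)\,ds$ satisfies

$$
w(t_i)=h\delta_i,\qquad\int_{t_0}^{t_i}w\,dt=h^2(a_i-\delta_i/2).
$$

Thus $w=O(h)$, $w(t_N)=0$, and the primitive of $w$ is $O(h^2)$. The integrand in (2.1) is $w(t)B(t)(e_1,e_0)$. Since $B$ is Lipschitz, integration by parts proves the theorem. ∎

*Remark.* The order 2 cannot be improved. For $\dot x_1=u$, $\dot x_2=x_1$, $x(0)=0$, we have $(T-h/2)x_1(T)-x_2(T)=\int_0^T(t-h/2)u\,dt$. This is nonnegative for every step control, but equals $-h^2/8$ for the characteristic function of $[0,h/2]$.

## 5 Lower bounds for two or more inputs

We now assume that $\dim\Omega\ge2$. We take $T=1$, no jumps, and the uniform partition with $h=1/N$.

There is a linear map $\pi\colon\mathbb R^d\to\mathbb R^2$ such that $Q=\pi\Omega$ has 0 as an interior point. Every measurable $Q$-valued function is of the form $\pi u$ for a control $u$: choose the preimage of least norm in $\Omega$. In this section $\alpha\wedge\beta$ denotes the number $\alpha_1\beta_2-\alpha_2\beta_1$.

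### 5.1 A periodic control

Let $H(\beta)=\max_{q\in Q}\beta\wedge q$. Parametrize the closed convex curve $H=1$ by a periodic Lipschitz function $\gamma$ with $\gamma\wedge\dot\gamma=1$. For almost every $t$, the line $\{\beta:\beta\wedge\dot\gamma(t)=1\}$ supports the set $H\le1$. Therefore $\beta\wedge\dot\gamma(t)\le H(\beta)$ for all $\beta$, which means that $\dot\gamma(t)\in Q$.

**Lemma 6.** *There are $\delta_0>0$ and $C$, depending only on $Q$, with the following property. Let $I$ be an interval of length $\delta_0$, let $q\colon I\to Q$ be measurable, let $w$ be a primitive of $q-\dot\gamma$, and let $\bar w$ lie in the convex hull of $w(I)$. Then $G=-\int_I\gamma\wedge\dot w\,dt$ satisfies*

$$
\Big(\int_I|\dot w|\,dt\Big)^2\le CG,\qquad\int_Iw\wedge\dot w\,dt\le G+C|\bar w|^2.\tag{5.1}
$$

*Proof.* We take $\delta_0$ less than the period. Put $g=-\gamma\wedge\dot w=1-\gamma\wedge q\ge0$ and $V=\int_I|\dot w|\,dt$. For a unit vector $e$ and $\eta>0$ let

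$$
D_\eta(\beta)=H(\beta+\eta e)+H(\beta-\eta e)-2H(\beta).
$$

Add the inequalities $H(\gamma+\eta e)\ge(\gamma+\eta e)\wedge q$ and $H(\gamma-\eta e)\ge(\gamma-\eta e)\wedge\dot\gamma$, and do the same with $-e$. This gives

$$
\eta|e\wedge\dot w|\le g+D_\eta(\gamma).
$$

By convexity and homogeneity, $0\le D_\eta(\gamma)\le D_{2\eta}(s\gamma)$ for $1\le s\le2$. The map $(s,t)\mapsto s\gamma(t)$ is injective on $[1,2]\times I$ and has Jacobian $s$. Hence

$$
\int_ID_\eta(\gamma)\,dt\le\int_{H\le2}D_{2\eta}(\beta)\,d\beta\le C\eta^2.
$$

For the last step, note that the integral of $D_{2\eta}$ along a line parallel to $e$ is $4\eta^2$ times the total increase of the slope of $H$ on that line, and that $H$ is Lipschitz. Using two orthogonal vectors $e$, we get $V\le C(G/\eta+\eta)$ for all $\eta>0$. Thus $V^2\le CG$, with $C$ independent of $\delta_0$.

Fix $\gamma_0\in\gamma(I)$. Then $V\le C\delta_0$ and

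$$
V_0:=\int_I|\gamma_0\wedge\dot w|\,dt\le G+C\delta_0V.
$$

In coordinates parallel and orthogonal to $\gamma_0$ we see that

$$
\Big|\int_I(w-\bar w)\wedge\dot w\,dt\Big|\le CVV_0\le C\delta_0G.
$$

Choose $\delta_0$ so small that this is at most $G/2$. Finally,

$$
\Big|\bar w\wedge\int_I\dot w\,dt\Big|\le|\bar w|V\le G/2+C|\bar w|^2.\qquad∎
$$

Let $M$ be a positive integer with $Mh$ sufficiently small, and put $\rho=1/(\delta_0M)$. Let $X(t)=\rho\gamma(\varphi+t/\rho)$, where the phase $\varphi$ is chosen below, and take a control $u$ with $\pi u=\dot X$. For a step control $v$ put

$$
w(t)=\int_0^t\pi(v-u)\,ds,\qquad G=-\int_0^1X\wedge\dot w\,dt.
$$

Since $v$ is constant on a cell,

$$
\int_{\rm cell}|\dot w|\,dt\ge\frac1{2h}\iint_{{\rm cell}\times{\rm cell}}|\dot X(s)-\dot X(t)|\,ds\,dt.
$$

The function $\dot\gamma$ has a nonzero Fourier coefficient at some nonzero frequency. It follows that the mean of $|\dot X(s)-\dot X(t)|$ over a period of $\varphi$ is at least $c|s-t|/\rho$ when $|s-t|\le h$. Summing over the cells, we can fix $\varphi$, independently of $v$, so that $\int_0^1|\dot w|\,dt\ge cMh$.

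Both inequalities in (5.1) are invariant under the scaling by $\rho$. They therefore hold, with $X$ in place of $\gamma$, on each of the intervals $I_l=[(l-1)/M,l/M]$. The first one and the Cauchy–Schwarz inequality give

$$
cM^2h^2\le\Big(\int_0^1|\dot w|\,dt\Big)^2\le CMG.\tag{5.2}
$$

Let $\beta$ be a smooth nonincreasing function that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put

$$
\psi_l(t)=-M\beta'(Mt-l+1),\qquad\bar w_l=\int_0^1\psi_lw\,dt.
$$

Each $\bar w_l$ is a weighted average of $w$ over $I_l$. All the systems below contain the equations

$$
\dot\xi=\pi u,\qquad\dot a=\xi\wedge\pi u,\qquad\xi(0)=0,\quad a(0)=0.\tag{5.3}
$$

Here $\xi_v-\xi_u=w$, and integration by parts gives

$$
a_v(1)-a_u(1)=-2G+w(1)\wedge(X(0)+X(1))+\int_0^1w\wedge\dot w\,dt.
$$

From this, the second inequality in (5.1), and (5.2), we obtain for every step control

$$
cMh^2\le G\le|a_v(1)-a_u(1)|+C|w(1)|+C\sum_{l=1}^M|\bar w_l|^2.\tag{5.4}
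$$

Thus an area of order $h^2$ is lost on each turn, and it can only be recovered at the price of large averages $\bar w_l$. We now add state variables that record these averages.

### 5.2 Sharpness of the orders

**Theorem 4.** *Let $\dim\Omega\ge2$ and $k\ge2$. There are $K$ and $c>0$ such that the following holds for all sufficiently small $h=1/N$.*

*(i) There are a control $u$ and a system of class $(k,K)$, in a Euclidean space of dimension $O(h^{-2/(2k+1)})$, such that every step control satisfies*

$$
E(v)\ge ch^{4k/(2k+1)}.
$$

*(ii) For the same $u$ and every random step control $v$, some system of class $(k,K)$ in $\mathbb R^6$ has $(\mathbb E\,E(v)^2)^{1/2}\ge ch^{4k/(2k+1)}$.*

*(iii) There is a control $u$ such that, for every step control $v$, some system of class $(k,K)$ in $\mathbb R^6$ has*

$$
E(v)\big(h+E_\infty(v)\big)\ge ch^{3-1/k}.
$$

*Proof.* Let $b_l(s)=M^{-k}\beta(Ms-l+1)$. Add to (5.3) the equations

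$$
\dot s=1,\qquad\dot\zeta_l=b_l(s)\,\pi u,\quad l=1,\dots,M,\tag{5.5}
$$

with $\zeta_l\in\mathbb R^2$ and zero initial values. The vector $(b_1,\dots,b_M)$ has norm at most $M^{1/2-k}$. Each of its derivatives of orders $1,\dots,k$ has at most one nonzero component at any point, and is bounded independently of $M$. Cut off $\xi$ smoothly in the equation for $a$, outside a fixed disk that contains all trajectories. The system is then of class $(k,K)$ with $K$ independent of $M$.

By integration by parts, the final error in $\zeta_l$ is $\int_0^1b_l\dot w\,dt=M^{-k}\bar w_l$. So (5.4) gives $cMh^2\le CE(v)+CM^{2k}E(v)^2$, and hence

$$
E(v)\ge c\min\big(Mh^2,\;M^{1/2-k}h\big).\tag{5.6}
$$

The choice $M=\lceil h^{-2/(2k+1)}\rceil$ proves (i).

For $\varepsilon\in\{-1,1\}^M$, replace the variables $\zeta_l$ by one variable $\zeta\in\mathbb R^2$ with

$$
\dot\zeta=\sum_l\varepsilon_lb_l(s)\,\pi u.
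$$

This is a system in $\mathbb R^6$, again of class $(k,K)$ with $K$ independent of $M$. The final error in $\zeta$ is $M^{-k}\sum_l\varepsilon_l\bar w_l$. For each $v$, the mean of $E(v)^2$ over all $\varepsilon$ equals the value of $E(v)^2$ for the system (5.3), (5.5). Taking the expectation over $v$ and choosing the worst $\varepsilon$ proves (ii).

For (iii), let $M=\lceil h^{-1/k}\rceil$. Given $v$, take as $\varepsilon_l$ the signs of either the first or the second coordinates of the $\bar w_l$. One of these two choices gives $\sum_l|\bar w_l|\le2M^kE(v)$. Also $|\bar w_l|\le E_\infty(v)$. Then (5.4) yields

$$
cMh^2\le CE(v)\big(1+M^kE_\infty(v)\big),
$$

and (iii) follows since $M^k\le2^k/h$. ∎

*Remark 1.* Parts (i) and (ii) show that Theorem 2(i) is sharp. Part (iii) shows that Theorem 2(ii) is sharp as long as $E_\infty=O(h)$ is required. Without that requirement, we have only shown that the best order for a deterministic control independent of the system lies between $2-1/k$ and $4k/(2k+1)$.

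*Remark 2.* Keep $M$ fixed in (5.6) and let $h\to0$. Since the dimension is $n=2M+4$, the constant in an estimate $E(v)\le C(n)h^2$ must grow at least linearly with $n$.

Our last result shows that polynomial data do not restore second order when one step control has to serve many initial states.

**Theorem 5.** *Let $\dim\Omega\ge2$. Consider the polynomial system in $\mathbb R^6$ that consists of (5.3) and*

$$
\dot y=0,\qquad\dot\zeta=y\zeta+\xi,\qquad y(0)\in[0,1],\quad\zeta(0)=0.
$$

*Let $E^*(u,v)$ be the maximum of the final error over $y(0)\in[0,1]$. Then*

$$
h^{-2}\sup_u\inf_vE^*(u,v)\to\infty\qquad\text{as }h=1/N\to0,
$$

*where $u$ ranges over all controls and $v$ over all step controls.*

*Proof.* Fix $M$ and take $u$ as in Section 5.1. The final error in $\zeta$ is $\int_0^1e^{y(1-t)}w(t)\,dt$. The functions $e^{y(1-t)}$, $0\le y\le1$, span a dense subspace of $C[0,1]$, since a measure that annihilates them has all its moments equal to zero.

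Approximate each $\psi_l$ uniformly within $\eta$ by a finite linear combination of these functions. Then $|\bar w_l|\le C_{M,\eta}E^*+\eta\max|w|$. By (5.2), $\max|w|^2\le CMG$, so

$$
\sum_l|\bar w_l|^2\le C'_{M,\eta}(E^*)^2+C\eta^2M^2G.
$$

Choose $\eta$, depending on $M$, so small that the last term can be absorbed in (5.4). We obtain

$$
cMh^2\le CE^*+C_M(E^*)^2
$$

for every step control, where $c$ and $C$ are independent of $M$. Therefore $\liminf_{h\to0}h^{-2}\sup_u\inf_vE^*\ge cM/C$. Since $M$ is arbitrary, the theorem follows. ∎
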